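\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{When Do the Consumption and Portfolio Rules of Time-Inconsistent Investors Coincide?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mar\'{\i}n-Solano and Navas treated Merton's problem with a non-constant discount rate for logarithmic, power and exponential utility, and found several coincidences between the rules of pre-committed, naive and sophisticated investors. We prove the converse statements. The horizon is finite, and the market has constant coefficients and a nonzero risk premium. The utility and bequest functions are smooth, with suitable bounds on the derivatives of their risk tolerances. The discount rate is continuous, non-increasing, and not constant near zero delay. For any single such rate, the sophisticated portfolio rule is a Merton rule, or the pre-commitment rule, if and only if the two risk tolerances are affine with the same slope (HARA). The same condition is necessary and sufficient for the naive or the sophisticated plan to maximize some time-additive expected utility of consumption and bequest. When the bequest function is a rescaled copy of the utility function, it also characterizes equality of the naive and sophisticated portfolios. These two agents have the same consumption rule if and only if both functions are logarithmic. We compute the leading term of the difference between their rules near the final time, and we show that non-HARA exceptions appear when the horizon is infinite.
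\end{abstract}

\section{Introduction}

An investor whose discount rate falls with the length of the delay will later wish to revise the plan she makes today. Since Strotz (1956) and Pollak (1968), three responses to this conflict have been studied. A pre-committed agent carries out her initial plan. A naive agent optimizes again at every date, always believing that the new plan will be kept. A sophisticated agent anticipates her later decisions and plays an equilibrium of the game among her successive selves.

It is natural to ask whether these differences can be seen in behavior. In the models that can be solved explicitly, they often cannot. Pollak (1968) found that naive and sophisticated agents with logarithmic utility consume the same amount. Barro (1999) found that a sophisticated agent in the growth model may act exactly like an agent with a constant discount rate.

Mar\'{\i}n-Solano and Navas (2010) took up the question in the consumption and portfolio model of Merton (1969, 1971). Extending Karp (2007), they derived a modified Hamilton--Jacobi--Bellman (HJB) equation, and their Theorem 1 identifies a smooth solution of it with the value of the corresponding rules. Applying it to logarithmic and power utility, they showed that the portfolio rule is the same for the three agents and does not involve the discount rate. For logarithmic utility, the naive and sophisticated consumption rules agree as well. For exponential utility the feedback portfolio rule is again common to all agents, and discounting affects the portfolio shares only through the path of wealth. Ekeland and Pirvu (2008) reached the sophisticated solution for power utility by another route.

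Much of the later work concerns the solvability of the equilibrium equation. Yong (2012) treated an uncontrolled diffusion coefficient, and L\"u, Ma and Wang (2026) proved global well-posedness for a controlled, uniformly elliptic one with bounded data. For Merton's problem, Mbodji (2026) constructed the sophisticated solution for general utility functions with bounded relative risk aversion. His construction uses a fixed point for a discount rate weighted by marginal utility, which may depend on wealth.

Less is known about how the solutions compare. Groneck, Ludwig and Zimper (2024) ordered naive and sophisticated saving in discrete time within the power family. Salani\'e and Treich (2006) related the effect of self-control on saving to the third derivative of utility in a three-period model. Mbodji and Pirvu (2024) compared portfolios for power utility under stochastic volatility. There are also two general equivalence results. Hamaguchi (2021) showed that open-loop equilibria solve a time-consistent consumption and investment problem. Bj\"ork, Khapko and Murgoci (2016) observed that a feedback equilibrium is optimal for a standard problem, once a state-dependent term built from the equilibrium is added to the payoff. As far as we know, it has not been determined for which utility functions the coincidences found by Mar\'{\i}n-Solano and Navas hold.

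In this paper we turn their sufficient conditions into necessary and sufficient ones. We keep their market, assume a nonzero risk premium, and allow general smooth utility and bequest functions (assumption (U) below). We fix one continuous, non-increasing discount rate that is not constant near zero delay (assumption (D)). The results are the following.
\begin{itemize}
\item The sophisticated portfolio rule equals Merton's rule for some constant discount rate, or equals the pre-commitment rule, exactly when the two functions have affine risk tolerances with a common slope. Otherwise neither the sophisticated nor the naive plan maximizes any time-additive expected utility of consumption and bequest that is strictly increasing in the bequest (Theorem \ref{main}).
\item Near the final time, the differences between the sophisticated and naive rules have explicit leading terms. When the bequest function is the utility function, their signs are given by the slope and the curvature of risk tolerance (Theorem \ref{gap}).
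\item The two consumption rules agree exactly when both functions are logarithmic. If the bequest function is a rescaled copy of the utility function, the two portfolio rules agree exactly in the HARA case (Theorem \ref{NS}).
\item With an infinite horizon, and under an integrability condition, we find all utility functions for which Merton's stationary rules are sophisticated rules. Some of them are not HARA (Theorem \ref{infinite}).
\end{itemize}

Several tools are borrowed. The change of variable and the fixed point in Section 3 are those of Mbodji (2026). We prove the fixed point theorem again, because our assumptions differ and we need the estimates. The link between path dependence and inefficiency is due to Dybvig (1988) and Cox and Leland (2000). We also use the theorem of Deny (1960) on convolution equations. Discount rates weighted by risk tolerance, and the special role of HARA functions with a common slope, appear in the aggregation problem of Gollier and Zeckhauser (2005). The main new step is Proposition \ref{nosum}. Expansions near the final time leave one family of non-HARA candidates, and that proposition excludes it by an exact identity with a strict sign.

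Section 2 sets out the model and the assumptions. Section 3 constructs the three solutions. Section 4 compares them, and Section 5 lists the cases left open.

\section{The Model}

There is a risk-free asset with constant rate $\mu_0$. The risky assets are geometric Brownian motions with drift vector $\mu$ and diffusion matrix $\bar\Sigma$, driven by a standard Brownian motion $\bar B$. We assume that $\Sigma=\bar\Sigma\bar\Sigma^\top$ is positive definite and that $\bar\mu=\mu-\mu_0{\bf 1}\neq0$. If $\pi$ is the vector of amounts held in the risky assets and $c$ is consumption, wealth follows
\begin{equation}\label{budget}
dW=[\mu_0W+\pi^\top\bar\mu-c]\,ds+\pi^\top\bar\Sigma\,d\bar B .
\end{equation}
The discount rate $r$ is a continuous function on $[0,T]$. With $\Lambda(a)=\int_0^ar(s)\,ds$ and $\theta=e^{-\Lambda}$, the agent at time $t$ evaluates a plan by
\begin{equation}\label{objective}
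E\left[\int_t^T\theta(s-t)u(c_s)\,ds+\theta(T-t)F(W_T)\right].
\end{equation}

We write $\tau=T-t$ for the remaining time and $a=s-t$ for the delay, and we restart the Brownian motion at time $t$. Put
\[
\kappa=(\bar\mu^\top\Sigma^{-1}\bar\mu)^{1/2}>0,\qquad \nu=\mu_0+\kappa^2/2,
\]
\[
B=\kappa^{-1}\bar\mu^\top\Sigma^{-1}\bar\Sigma\bar B,\qquad \xi_a=e^{-\nu a-\kappa B_a}.
\]
Then $B$ is a scalar Brownian motion and $\xi$ is a state price density. A plan satisfying (\ref{budget}) is admissible if
\[
E\left[\int_0^\tau\xi_ac_{t+a}\,da+\xi_\tau W_T\right]\le W_t .
\]
We use two standard facts (Karatzas, Lehoczky and Shreve (1987), Cox and Huang (1989)). A consumption stream and a bequest that are adapted to $B$ and have finite moments can be financed with initial wealth equal to the left side. Such a plan is optimal if its discounted marginal utilities are a common multiple of $\xi$.

It is convenient to index consumption by minus the logarithm of marginal utility. Let
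\[
I(z)=(u')^{-1}(e^{-z}),\qquad U=u\circ I,\qquad \phi=U'=e^{-z}I',
\]
and define $I_F$, $U_F$, $\phi_F$ from $F$ in the same way. Our assumptions are:
\begin{itemize}
\item[(U)] The functions $u$ and $F$ are $C^\infty$ on open intervals, have negative second derivatives, and their first derivatives have range $(0,\infty)$. Each derivative of $\ln\phi$ and $\ln\phi_F$ of order at least one is bounded on $\R$.
\item[(D)] The rate $r$ is continuous and non-increasing, and $r(a)<r_0:=r(0)$ for every $a>0$.
\end{itemize}
Assumption (U) is in force throughout. Assumption (D) covers hyperbolic discounting, the rate proposed by Barro (1999), and finite mixtures of two or more distinct exponentials.

The risk tolerance $\cT_u=-u'/u''$ satisfies $\cT_u(I)=I'$, so that
\[
(\ln\phi)'=\cT_u'(I)-1 .
\]
Thus (U) bounds $\cT_u'$, $\cT_u\cT_u''$, and so on. It holds for logarithmic, power and exponential utility, and for finite sums of power utilities.

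We call $(u,F)$ a {\sl HARA pair} if $\cT_u$ and $\cT_F$ are affine with the same slope. Equivalently, $\phi$ and $\phi_F$ are multiples of one exponential $e^{kz}$. If both functions have domain $(0,\infty)$, this means that they have the same constant relative risk aversion. We call $(u,F)$ a {\sl logarithmic pair} if $k=0$, that is, if each function has the form $A\ln(x-x_0)$ plus a constant.

\section{Dynamic Programming Equation}

The modified HJB equation of Mar\'{\i}n-Solano and Navas (2010) is
\begin{multline}\label{HJB}
r(T-t)V+K-V_t\\
=\max_{c,\pi}\Big\{u(c)+[\mu_0W+\pi^\top\bar\mu-c]V_W+\tfrac12\pi^\top\Sigma\pi\,V_{WW}\Big\},
\end{multline}
with $V(T,\cdot)=F$. The nonlocal term
\[
K=E\int_t^T\theta(s-t)[r(s-t)-r(T-t)]u(c_s)\,ds
\]
is computed along the maximizing rules. We first describe a family of rules that contains the solutions of all three agents.

\subsection{Effective discount rates}

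Let $\cQ$ be the set of bounded continuous functions $Q(\tau,z)$ on $[0,T]\times\R$ that are smooth in $z$, with each $z$-derivative bounded. Given $Q\in\cQ$ and $(\tau,z)$, let $Z$ solve
\begin{equation}\label{Z}
Z_a=z+\nu a+\kappa B_a-\int_0^aQ(\tau-s,Z_s)\,ds,\qquad 0\le a\le\tau .
\end{equation}
The derivative $\partial_zZ_a=\exp(-\int_0^aQ_z(\tau-s,Z_s)\,ds)$ lies between two positive constants, and the higher derivatives are bounded. By (U), the functions $I,I_F,U,U_F$ and their derivatives grow at most exponentially. These facts justify the differentiations under the expectation and the uses of the Feynman--Kac formula below.

Define
\begin{equation}\label{X}
X^Q(\tau,z)=E\left[\int_0^\tau\xi_aI(Z_a)\,da+\xi_\tau I_F(Z_\tau)\right],\qquad y^Q=e^{-z}X^Q_z>0,
\end{equation}
and the operators
\[
\cA=\tfrac12\kappa^2\partial_z^2+\nu\partial_z,\qquad
\cL=e^z\cA e^{-z}=\tfrac12\kappa^2\partial_z^2+(\nu-\kappa^2)\partial_z-\mu_0 .
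\]
Then $X^Q$ and $y^Q$ are the unique classical solutions with exponential growth of
\begin{align}
X_\tau&=\cL X-QX_z+I,& X(0,\cdot)&=I_F,\label{Xeq}\\
y_\tau&=\cA y-(Qy)_z-Qy+\phi,& y(0,\cdot)&=\phi_F.\label{yeq}
\end{align}
By monotone convergence, $X^Q(\tau,\cdot)$ maps $\R$ onto an open interval that does not depend on $Q$. This is the set of feasible wealth levels.

The {\sl rules generated by $Q$} prescribe, at time $T-\tau$ and wealth $W=X^Q(\tau,z)$,
\begin{equation}\label{rules}
c=I(z),\qquad \pi=R\,\Sigma^{-1}\bar\mu,\qquad R=X_z^Q(\tau,z).
\end{equation}
By It\^o's formula and (\ref{Xeq}), the resulting wealth process is $X^Q(\tau-a,Z_a)$.

Rules are always compared as functions of $(t,W)$. We say that two rules agree {\sl near $T$} if they agree at all feasible wealth levels for all $t$ in some interval $[T-\tau_0,T]$ with $\tau_0>0$. The consumption rules of $Q$ and $\tilde Q$ agree if and only if $X^Q=X^{\tilde Q}$. The portfolio rules agree if and only if the inverses of these functions have the same derivative in $W$, that is,
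\begin{equation}\label{shift}
X^Q(\tau,z)=X^{\tilde Q}(\tau,z-\delta(\tau))
\end{equation}
for some function $\delta$. In that case $\delta(0)=0$, and $\delta$ is $C^1$ by the implicit function theorem.

\bigskip

\noindent{\bf Pre-commitment Solution:} If $Q=q(\tau)$ does not depend on $z$, then
\[
e^{-\int_0^aq(\tau-s)\,ds}\,e^{-Z_a}=e^{-z}\xi_a .
\]
The rules are therefore optimal for an agent who applies the rate $q(T-t)$ at each date $t$. A constant $q$ gives Merton's rules, and $q(\tau)=r(T-\tau)$ gives the pre-commitment rules.

\bigskip

\noindent{\bf Solution for a Naive Agent:} The optimal plan for (\ref{objective}) consumes $I(\hat Z_a)$ and leaves $I_F(\hat Z_\tau)$, where
\[
\hat Z_a=z+\nu a+\kappa B_a-\Lambda(a),\qquad \theta(a)e^{-\hat Z_a}=e^{-z}\xi_a .
\]
Its cost $X^N(\tau,z)$ is (\ref{X}) with $\hat Z$ in place of $Z$. Its initial decisions are (\ref{rules}) with $X^N$ in place of $X^Q$, and these are the naive rules.

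Given positive weights $j(\tau,\sigma,z)$, for $0\le\sigma\le\tau$, and $j_F(\tau,z)$, we write
\begin{equation}\label{average}
\av{f}(\tau,z)=\int_0^\tau f(\tau-\sigma)j(\tau,\sigma,z)\,d\sigma+f(\tau)j_F(\tau,z).
\end{equation}
The naive weights are $j=E\phi(\hat Z_{\tau-\sigma})$ and $j_F=E\phi_F(\hat Z_\tau)$. The function $n(a,z)=E[\xi_aI(\hat Z_a)]$ satisfies
\[
n_a=\cL n-r(a)n_z,\qquad e^{-z}n_z=\theta(a)E\phi(\hat Z_a),
\]
and the same holds for the bequest. Hence $X^N_\tau=\cL X^N-e^z\av{\theta r}+I$ and $e^{-z}X_z^N=\av\theta$. By (\ref{Xeq}), the naive rules are generated by
\[
Q^N=\av{\theta r}/\av\theta ,
\]
which belongs to $\cQ$ by (U).

\bigskip

\noindent{\bf Solution for a Sophisticated Agent:} Here the weights depend on the rules. For $Q\in\cQ$ let
\[
H(\tau,\sigma,z)=E\,U(Z_{\tau-\sigma}),\qquad H_F(\tau,z)=E\,U_F(Z_\tau).
\]
Take $j=\partial_zH$ and $j_F=\partial_zH_F$ in (\ref{average}), and put $\Gamma Q=\av{\theta r}/\av\theta$. This is the operator of Mbodji (2026). The value (\ref{objective}) of the rules generated by $Q$ is $V(T-\tau,X^Q(\tau,z))=v(\tau,z)$, where
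\begin{equation}\label{v}
v=\int_0^\tau\theta(\tau-\sigma)H\,d\sigma+\theta(\tau)H_F,\qquad v_z=\av\theta .
\end{equation}

\subsection{Solution of the modified HJB equation}

\begin{theorem}\label{existence}
Assume (U), and let $r$ be continuous. There is exactly one $Q^S\in\cQ$ such that the value of the rules generated by $Q^S$ solves (\ref{HJB}), with the maximum attained at those rules. It is the only fixed point of $\Gamma$ in $\cQ$, and it satisfies $y^{Q^S}=\av\theta$.
\end{theorem}

\noindent{\bf Proof:} {\sl Step 1: reduction to a fixed point.} Both $H$ and $H_F$ solve $H_\tau=\cA H-QH_z$. Differentiating (\ref{v}) in $\tau$ gives
\begin{equation}\label{veq}
r(\tau)v+K=U+(-\partial_\tau+\cA-Q\partial_z)v .
\end{equation}
The operator in parentheses is the generator of the process (time, wealth) in the coordinates $(\tau,z)$. So (\ref{veq}) is (\ref{HJB}) with the maximum replaced by the value at the rules (\ref{rules}).

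These rules attain the maximum if and only if $V_W=e^{-z}$, that is, $v_z=y^Q$. Necessity is the first order condition in $c$. For sufficiency, note that $V_{WW}=-e^{-z}/X^Q_z<0$ and $-V_W/V_{WW}=R$ in that case.

The $z$-derivative of the left side of (\ref{veq}) is $\av{\theta r}=(\Gamma Q)v_z$. Thus $v_z$ solves (\ref{yeq}) with the undifferentiated term $Qy$ replaced by $(\Gamma Q)y$. It follows that $v_z=y^Q$ if and only if $\Gamma Q=Q$.

{\sl Step 2: bounds on the weights.} Since $\Gamma Q$ is an average of values of $r$, we may assume $|Q|\le\max|r|$. The constants below do not depend on $Q$. Let $\psi$ be $\phi$ or $\phi_F$, put $\|f\|_\psi=\sup|f|/\psi$, and let $G_hf(z)=Ef(z+\nu h+\kappa B_h)$. Because $\ln\psi$ is Lipschitz, for $0<h\le T$ we have
\[
\|G_hf\|_\psi+h^{1/2}\|\partial_zG_hf\|_\psi\le C\|f\|_\psi,\qquad \|G_h\psi-\psi\|_\psi\le Ch^{1/2}.
\]
The operators $\Pi_{\tau,\sigma}f(z)=E[f(Z_{\tau-\sigma})\partial_zZ_{\tau-\sigma}]$ are positive and satisfy $\Pi_{\tau,\sigma}=\Pi_{\tau,s}\Pi_{s,\sigma}$. Each weight has the form $j=\Pi_{\tau,\sigma}\psi$. Its $z$-derivatives have finite norms, and
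\begin{equation}\label{duhamel}
j(\tau)=G_{\tau-\sigma}\psi-\int_\sigma^\tau\partial_zG_{\tau-s}\big(Q(s)j(s)\big)\,ds .
\end{equation}
For $\gamma>0$, let $[j]$ be the supremum of $e^{-\gamma\tau}\|j\|_\psi$ over $\sigma\le\tau\le T$ and both choices of $\psi$, and let $[Q]=\sup e^{-\gamma\tau}|Q|$. The integral in (\ref{duhamel}), as an operator acting on $Qj$, has norm at most $C\gamma^{-1/2}$. Taking $\gamma$ large gives $\|j\|_\psi\le C$, and then (\ref{duhamel}) gives $\|j-\psi\|_\psi\le C(\tau-\sigma)^{1/2}$. In particular $\Pi_{\tau,\sigma}\psi\ge\psi/2$ when $\tau-\sigma$ is below a fixed length. Iterating, by positivity,
\begin{equation}\label{twosided}
C^{-1}\psi\le j\le C\psi,\qquad \av\theta\ge C^{-1}(\tau\phi+\phi_F).
\end{equation}

{\sl Step 3: contraction.} Subtracting (\ref{duhamel}) for $Q$ and $\tilde Q$, and using (\ref{twosided}), we get for large $\gamma$
\[
[\Gamma Q-\Gamma\tilde Q]\le C[j-\tilde j]\le C\gamma^{-1/2}[Q-\tilde Q]\le\tfrac12[Q-\tilde Q].
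\]
Hence $\Gamma$ has at most one fixed point, and the iterates $\Gamma^l0\in\cQ$ converge uniformly. Suppose that the derivatives of order less than $n$ of these iterates, and of their weights in $\|\cdot\|_\psi$, are bounded uniformly in $l$. The product and quotient rules give, for each iterate $Q$,
\[
[\partial_z^nj]\le C_n+C\gamma^{-1/2}\big([\partial_z^nj]+[\partial_z^nQ]\big),\qquad
[\partial_z^n\Gamma Q]\le C_n+C[\partial_z^nj].
\]
For large $\gamma$ this yields $[\partial_z^n\Gamma Q]\le C_n'+\frac12[\partial_z^nQ]$, so the derivatives of order $n$ are uniformly bounded too. By induction the limit lies in $\cQ$, and it is a fixed point. \hfill$\Box$

\bigskip

We call the rules generated by $Q^S$ the sophisticated rules, and write $X^S$, $v^S$ for the associated functions. For a HARA pair, $\Gamma$ preserves the functions of $\tau$ alone. In that case $Q^S$ does not depend on $z$, and by its definition neither does $Q^N$.

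\begin{remark}
{\rm Working in $\cQ$ does not hide other regular solutions with coinciding portfolios. Let the value $V$ of some feedback rules solve (\ref{HJB}) with the maximum attained at them. Suppose that $V_W$ is $C^1$ and $V_W>0>V_{WW}$, up to and including time $T$. If the portfolio rule is the one generated by some $Q\in\cQ$ on $[0,T]$, then the inverse of $-\ln V_W$ is $X^Q(\tau,z-\delta(\tau))$, with $\delta\in C^1$ and $\delta(0)=0$. This function solves (\ref{Xeq}) with the rate
\[
Q(\tau,z-\delta)+\delta'+\frac{I(z)-I(z-\delta)}{X^Q_z(\tau,z-\delta)} .
\]
This rate lies in $\cQ$, since $|\delta|\le C\tau$, $X_z^Q\ge C^{-1}\tau I'$ and $|\partial_z^nX_z^Q|\le C_nX_z^Q$. So the rules are those of Theorem \ref{existence}.}
\end{remark}

\subsection{The solutions near the final time}

From here until Section 4.4 we assume (D). Put
\[
m(\tau)=\int_0^\tau[r(a)-r(\tau)]\,da,\qquad \lambda_0=\phi/\phi_F,\qquad \cA_0=\cA-r_0\partial_z .
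\]
The function $m$ is non-decreasing, and for $\tau>0$
\begin{equation}\label{m}
0<m(\tau)\le\tau[r_0-r(\tau)].
\end{equation}

\begin{lemma}\label{short}
Let $Q$ be $Q^S$ or $Q^N$, with weights $j,j_F$. As $\tau\to0$, uniformly in $a\in[0,\tau]$ and locally uniformly in $z$,
\begin{equation}\label{jexp}
j(\tau,\tau-a,z)=\phi+a\cA_0\phi+o(\tau),\qquad j_F(\tau,z)=\phi_F+\tau\cA_0\phi_F+o(\tau).
\end{equation}
Moreover $Q(\tau,z)=r(\tau)+m(\tau)\lambda(\tau,z)$, where $|\partial_z^n\lambda|\le C_n\lambda_0(z)$ for all $n\ge0$, and $\lambda(\tau,\cdot)\to\lambda_0$ locally uniformly.
\end{lemma}

\noindent{\bf Proof:} With $y=y^Q=\av\theta$, both agents satisfy
\begin{equation}\label{Qr}
[Q-r(\tau)]\,y=\int_0^\tau[r(a)-r(\tau)]\theta(a)j(\tau,\tau-a,z)\,da .
\end{equation}
So $\lambda$ is an average over $a$ of $\theta(a)j/y$. Its bounds follow from $|\partial_z^nj|\le C_n\phi$, $|\partial_z^ny|\le C_ny$ and $y\ge C^{-1}\phi_F$. In particular $Q\to r_0$ and $Q_z\to0$ locally uniformly.

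For the sophisticated agent, $j_\tau=\cA j-(Qj)_z$. Hence every $z$-derivative of $j-\phi$ is $O(\tau)$, and $j_\tau\to\cA_0\phi$. For the naive agent, $\partial_aE\phi(\hat Z_a)=E[(\cA\phi-r(a)\phi')(\hat Z_a)]\to\cA_0\phi$. The same applies to $j_F$. Integrating gives (\ref{jexp}), and the limit of $\lambda$ follows. \hfill$\Box$

\section{Comparison of the Rules for General Utility Functions}

\subsection{Comparison with time-consistent investors}

We say that a pair of rules is {\sl observationally equivalent to time-consistent behavior} if, for some initial wealth at time $0$, the plan it generates maximizes
\begin{equation}\label{rational}
E\left[\int_0^T\tilde u(s,c_s)\,ds+\tilde F(W_T)\right]
\end{equation}
among admissible plans, with both terms integrable, for some function $\tilde u$ and some strictly increasing function $\tilde F$ on the domain of $F$. This asks much less than equivalence to a constant discount rate, because the utility functions and their dependence on time can be chosen freely.

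\begin{theorem}\label{main}
Assume (U) and (D). The following statements are equivalent.
\begin{itemize}
\item[(a)] $(u,F)$ is a HARA pair.
\item[(b)] The portfolio rule is the same for pre-committed, naive and sophisticated agents, and for all continuous discount rates.
\item[(c)] Near $T$, the sophisticated portfolio rule agrees with Merton's rule for $(u,F)$ and some constant discount rate.
\item[(d)] Near $T$, the sophisticated and pre-commitment portfolio rules agree.
\item[(e)] The sophisticated rules are observationally equivalent to time-consistent behavior.
\item[(f)] The naive rules are observationally equivalent to time-consistent behavior.
\end{itemize}
\end{theorem}

Statements (c)--(f) concern only the given rate $r$ and the given market. The proof rests on two propositions. Call $(u,F)$ a {\sl two-mode pair} if
\[
\phi=\phi_1+\phi_2,\qquad \phi_F=b_1\phi_1+b_2\phi_2,\qquad \phi_i=A_ie^{k_iz},
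\]
with $A_i,b_i>0$ and $k_1<k_2$. We can then split each of $I,I_F,U,U_F$ into two terms, belonging to the HARA pairs with data $(\phi_i,b_i\phi_i)$. Objects attached to these two pairs carry the subscript $i$, and we put $\bar\rho=\nu+\kappa^2(k_1+k_2)/2$.

\begin{proposition}\label{reduction}
Assume (U) and (D). Let $Q$ be $Q^S$ or $Q^N$, and let $q$ be a continuous function of $\tau$. Suppose that $X^Q(\tau,z)=X^q(\tau,z-\delta(\tau))$ for all $z$ and all small $\tau$, and that one of the following holds:
\[
\hbox{(i) }\ \delta\equiv0;\qquad \hbox{(ii) }\ q\equiv r_0;\qquad \hbox{(iii) }\ q(0)\ne r_0 .
\]
Then $(u,F)$ is a HARA pair, or a two-mode pair with $b_1=b_2$.
\end{proposition}

\noindent{\bf Proof:} Comparing equation (\ref{Xeq}) for $Q$ and for $q$ gives
\[
(Q-q-\delta')X_z^Q=I(z)-I(z-\delta).
\]
Multiply by $e^{-z}$ and use (\ref{Qr}). With $\beta=q+\delta'-r$, which depends on $\tau$ only,
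\begin{equation}\label{star}
\int_0^\tau[r(a)-r(\tau)]\theta(a)j(\tau,\tau-a,z)\,da-\int_0^\delta e^{-s}\phi(z-s)\,ds=\beta\,y(\tau,z).
\end{equation}
Put $\varepsilon=m+|\delta|$, which is positive and $O(\tau)$. Taking $z=0$ shows that $\beta=O(\varepsilon)$, that is, $\delta'=r-q+O(\varepsilon)$.

In case (iii), $\delta'(0)=r_0-q(0)\ne0$, while $m=o(\tau)$. In case (ii), $\delta'(0)=0$, and (\ref{m}) gives
\[
\delta'\le-(1-C\tau)[r_0-r(\tau)]+C|\delta| ,
\]
so $\delta\le0$ for small $\tau$ by Gronwall's inequality. In all three cases, therefore, $|m-\delta|/\varepsilon\to1$.

By Lemma \ref{short}, the left side of (\ref{star}) is $(m-\delta)\phi(z)+O(\tau\varepsilon)$, and $y=\phi_F+O(\tau)$. Hence $\beta/(m-\delta)\to\phi(z)/\phi_F(z)$ for every $z$. It follows that $\phi_F=b\phi$ for a constant $b$, and that $b\beta=m-\delta+o(\varepsilon)$.

We now divide (\ref{star}) by $\phi(z)$ and go to the next order. Let $\chi=\cA_0\phi/\phi$. Up to terms independent of $z$ and errors $o(\tau\varepsilon)$, (\ref{jexp}) shows that the right side is $\tau(m-\delta)\chi$ and the left side is
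\[
\chi\int_0^\tau a[r(a)-r(\tau)]\,da+\frac{\delta^2}2\,\frac{\phi'}\phi .
\]
Thus the values of
\[
\left\{\tau\delta-\int_0^\tau(\tau-a)[r(a)-r(\tau)]\,da\right\}\chi(z)+\frac{\delta^2}2\,\frac{\phi'(z)}{\phi(z)}
\]
at any two points $z$ differ by $o(\tau\varepsilon)$. The integral is at most $\tau m$, and it is at least $\tau m/2$ because both factors are non-increasing in $a$.

In cases (i) and (ii), the term in braces is at most $-\tau\varepsilon/2$ and $\delta^2=o(\tau\varepsilon)$, so $\chi$ is constant. In case (iii), dividing by $\tau\delta$ shows that $\chi+\frac12\delta'(0)\phi'/\phi$ is constant. Since $\kappa>0$, in each case $\phi$ solves a homogeneous second order linear equation with constant coefficients. A solution that is positive on all of $\R$ is an exponential, or a sum of two exponentials with positive coefficients. \hfill$\Box$

\bigskip

The wealth function of a time-consistent or naive agent is linear in $(I,I_F)$, so for a two-mode pair it is a sum of two HARA wealth functions. The sophisticated solution never has this form.

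\begin{proposition}\label{nosum}
Assume (D), and let $(u,F)$ be a two-mode pair. There are no continuous functions $\tilde q_1(\tau),\tilde q_2(\tau)$ and no $C^1$ function $\delta(\tau)$ such that, for all $z$ and all small $\tau$,
\begin{equation}\label{sum}
X^S(\tau,z)=X_1^{\tilde q_1}(\tau,z-\delta(\tau))+X_2^{\tilde q_2}(\tau,z-\delta(\tau)).
\end{equation}
\end{proposition}

\noindent{\bf Proof:} Suppose that (\ref{sum}) holds, and write $Q=Q^S$, $y=y^Q$, $v=v^S$.

{\sl Step 1: each mode is a sophisticated solution.} We have $y=y_1+y_2$, where $y_i=e^{-z}\partial_zX_i^{\tilde q_i}(\tau,z-\delta)$ is a positive multiple of $e^{k_iz}$. By (\ref{Xeq}),
\[
Qy=\sum_{i=1}^2\Big\{(\tilde q_i+\delta')y_i+e^{-z}[I_i(z)-I_i(z-\delta)]\Big\}.
\]
The $i$-th term is a multiple of $e^{k_iz}$. Hence there are continuous functions $q_i(\tau)$ with
\begin{equation}\label{mix}
Q=\frac{q_1y_1+q_2y_2}{y_1+y_2}.
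\end{equation}
Let $H_i$, $j_i$, $v_i$ and $\av\cdot_i$ be defined from the $i$-th pair and the rate $q_i$. Explicitly,
\begin{equation}\label{ji}
j_i(\tau,\sigma,z)=\phi_i(z)\exp\int_\sigma^\tau\Big[\tfrac12\kappa^2k_i^2+\nu k_i-k_iq_i(s)\Big]ds,
\end{equation}
and $j_{F,i}(\tau,z)=b_ij_i(\tau,0,z)$.

As $h\to+\infty$, (\ref{mix}) gives $Q(\tau,z+h)\to q_2(\tau)$ and $Q_z(\tau,z+h)\to0$, locally uniformly. Dominated convergence in $j=E[\phi(Z)\partial_zZ]$ gives $e^{-k_2h}j(\tau,\sigma,z+h)\to j_2(\tau,\sigma,z)$, and likewise for $j_F$. The limit $h\to-\infty$ treats the first mode. Passing to these limits in $y=\av\theta$ and $Qy=\av{\theta r}$, we obtain
\begin{equation}\label{modes}
y_i=\av\theta_i=\partial_zv_i,\qquad q_iy_i=\av{\theta r}_i .
\end{equation}

Let $p_i^s$ be the measure on $[0,s]$ with density $\theta(s-\sigma)j_i(s,\sigma,z)/y_i(s,z)$ and an atom of mass $\theta(s)j_{F,i}(s,z)/y_i(s,z)$ at $\sigma=0$. It does not depend on $z$. By (\ref{modes}) it is a probability, and
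\begin{equation}\label{qi}
q_i(s)=\int r(s-\sigma)\,p_i^s(d\sigma)=r(s)+O(m(s)).
\end{equation}

{\sl Step 2: an identity.} By (\ref{mix}), the difference $N=H-H_1-H_2$ solves
\[
N_\tau=\cA N-QN_z+(q_2-q_1)\frac{y_1y_2}{y}\left(\frac{j_2}{y_2}-\frac{j_1}{y_1}\right),\qquad N(\sigma,\sigma,\cdot)=0 .
\]
The bequest terms satisfy the analogous equation, started at $0$. Apply the Feynman--Kac formula, integrate as in (\ref{v}), and exchange the order of integration. The result is
\begin{equation}\label{identity}
(v-v_1-v_2)(\tau,z)=\int_0^\tau g(\tau,s)\,E\left[\frac{y_1y_2}{y}(s,Z_{\tau-s})\right]ds,
\end{equation}
where
\[
g(\tau,s)=\int r(s-\sigma)\,(p_2^s-p_1^s)(d\sigma)\cdot\int\frac{\theta(\tau-\sigma)}{\theta(s-\sigma)}\,(p_2^s-p_1^s)(d\sigma).
\]

{\sl Step 3: the sign of $g$.} We claim that, for small $s>0$, the integral $\int f\,d(p_2^s-p_1^s)$ is nonzero and has the same sign for all continuous, non-decreasing, non-constant $f$ on $[0,s]$.

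If $b_1\ne b_2$, the density of $p_i^s$ tends uniformly to $1/b_i$ as $s\to0$. The claim follows on replacing $f$ by $f-f(0)$, which removes the atoms.

If $b_1=b_2$, the ratio $dp_2^s/dp_1^s$ is continuous on $[0,s]$, the atom included. By (\ref{ji}) and (\ref{qi}), its logarithmic derivative is
\[
k_2q_2(\sigma)-k_1q_1(\sigma)-(k_2-k_1)\bar\rho=(k_2-k_1)[r(\sigma)-\bar\rho]+O(m(\sigma)).
\]
This has a fixed strict sign for small $\sigma>0$. When $\bar\rho\ne r_0$ this follows from continuity, and when $\bar\rho=r_0$ it follows from (\ref{m}). The ratio is therefore strictly monotone. Its covariance with $f$ under $p_1^s$ then has the corresponding strict sign, which proves the claim.

Now let $0<s<\tau$. By (D), $r(s-\sigma)$ is non-decreasing and non-constant in $\sigma$. The function $\theta(\tau-\sigma)/\theta(s-\sigma)$ has logarithmic derivative $r(\tau-\sigma)-r(s-\sigma)\le0$, which is negative at $\sigma=s$. So it is non-increasing and non-constant. By the claim, the two factors of $g$ have opposite signs. Hence $g(\tau,s)<0$ for $0<s<\tau$, when $\tau$ is small.

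{\sl Step 4: conclusion.} Fix a small $\tau>0$. By (\ref{modes}), the left side of (\ref{identity}) has $z$-derivative $y-y_1-y_2=0$, so it is constant in $z$. The right side is strictly negative. Since $y_1y_2/y\le\min(y_1,y_2)$, it is also $O(\min(e^{k_1z},e^{k_2z}))$. This bound tends to zero as $z\to+\infty$ if $k_1<0$, and as $z\to-\infty$ if $k_2>0$. At least one of the two cases occurs, and we have a contradiction. \hfill$\Box$

\bigskip

\noindent{\bf Proof of Theorem \ref{main}:} {\sl (a) implies the other statements.} For a HARA pair, the rules of each agent are generated by a rate $q(\tau)$. They are thus optimal for a time-dependent discount rate, which gives (e) and (f).

Moreover $X_z^q$ is a multiple of $e^{(k+1)z}$. If $k\ne-1$, then $R=(k+1)(W-\bar W(\tau))$, where $\bar W(\tau)$ is the finite endpoint of the feasible interval. If $k=-1$, then $I'$ and $I_F'$ are constants, and
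\[
R=I'\int_0^\tau e^{-\mu_0a}\,da+I_F'e^{-\mu_0\tau}.
\]
Neither expression involves $q$. This gives (b), which implies (c) and (d).

{\sl (c) or (d) implies (a).} By (\ref{shift}), $X^S(\tau,z)=X^q(\tau,z-\delta(\tau))$, where $q$ is constant or $q(0)=r(T)<r_0$. Case (ii) or (iii) of Proposition \ref{reduction} applies. For a two-mode pair we would have $X^q=X_1^q+X_2^q$, contrary to Proposition \ref{nosum}.

{\sl (e) or (f) implies (a).} Let $Q$ be $Q^S$ or $Q^N$, respectively. We first show that $Q_z\equiv0$, starting with the argument of Dybvig (1988). The bequest is $W_T=I_F(Z_T)$. Let $Z^*$ be the non-decreasing function of $B_T$ that has the law of $Z_T$. Among events $A$ of a given probability, $E[\xi_T1_A]$ is minimized only by an upper level set of $B_T$, up to null sets. Applying this to $\{Z_T>x\}$ and integrating against $I_F'(x)\,dx$ gives
\[
E[\xi_TI_F(Z^*)]\le E[\xi_TW_T],
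\]
with equality only if $Z_T=Z^*$ almost surely. If the inequality were strict, then for some $\epsilon>0$ the bequest $I_F(Z^*+\epsilon)$ would cost the same as $W_T$. With consumption unchanged, it would give a larger value of (\ref{rational}). Hence $Z_T$ is almost surely a function of $B_T$.

Equation (\ref{Z}) defines $Z_T=\Phi(B)$ for a continuous functional $\Phi$ of the path. Let $h\in C^1[0,T]$ vanish at $0$ and $T$. By the Cameron--Martin theorem, $\Phi(B+\epsilon h)=\Phi(B)$ almost surely for each $\epsilon$. Since Wiener measure has full support, this holds for every continuous path starting at $0$. Differentiating at $\epsilon=0$,
\[
\int_0^T\exp\left(-\int_a^TQ_z(T-s,Z_s)\,ds\right)h'(a)\,da=0 .
\]
As $h$ is arbitrary, the exponential is constant in $a$. Therefore $Q_z(T-s,Z_s)=0$ for all $s$. Every continuous path starting at $z$ occurs as $Z$, so $Q_z\equiv0$.

Case (i) of Proposition \ref{reduction} now applies with $q=Q$. It remains to exclude a two-mode pair with $b_1=b_2=b$. For $Q^S$ this is done by Proposition \ref{nosum}. For $Q^N$, linearity of the naive weights gives (\ref{mix}), where $q_i$ and $y_i$ now belong to the naive solution of the $i$-th pair. Here $q_i(\tau)$ is the mean of $r(a)$ under the probability proportional to $\theta(a)E\phi_i(\hat Z_a)$ times a reference measure on $[0,\tau]$, namely Lebesgue measure plus a mass $b$ at $\tau$. The ratio of the two probabilities has logarithmic derivative $(k_2-k_1)[\bar\rho-r(a)]$, which has a fixed strict sign for small $a>0$. As in Step 3 above, $q_1(\tau)\ne q_2(\tau)$ for small $\tau>0$. Then $Q^N$ depends on $z$, a contradiction. \hfill$\Box$

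\subsection{The difference between naive and sophisticated rules}

The size of this difference is governed by the failure of $\theta$ to be multiplicative. Put
\[
d(\tau,a)=\ln\frac{\theta(\tau)}{\theta(a)\theta(\tau-a)}=\Lambda(a)+\Lambda(\tau-a)-\Lambda(\tau),
\]
\[
M(\tau)=\int_0^\tau d(\tau,a)\,da,\qquad \omega(\tau)=\int_0^\tau d(\tau,a)^2\,da,
\]
\[
\eta(\tau)=\tfrac12M(\tau)^2-\int_0^\tau d(\tau,a)M(a)\,da .
\]
By (D), $d(\tau,\cdot)$ is nonnegative, concave and symmetric about $\tau/2$. It is non-decreasing in $\tau$, and so is $\omega$. A direct calculation gives $M'=m$. Thus $M$ is convex, positive for $\tau>0$, and $o(\tau^2)$. Also $M^2\le\tau\omega$.

Let $v^N(\tau,z)$ be the value that the naive agent expects from her plan, so that $v_z^N=e^{-z}X_z^N$. We also have $v^S_z=e^{-z}X_z^S$. Hence the function
\[
D=(v^N-e^{-z}X^N)-(v^S-e^{-z}X^S)
\]
satisfies
\begin{equation}\label{Dz}
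X^N-X^S=e^zD_z .
\end{equation}
Let $\Delta(x,w)=\int_0^w\phi(x+s)(e^s-1)\,ds$, and define $\Delta_F$ from $\phi_F$ in the same way. We have
\[
\Delta(x,w)=U(x)-U(x+w)+e^{-x}[I(x+w)-I(x)].
\]
Let $Z$ be the process (\ref{Z}) for $Q^S$. Since $e^{-z}\xi_a=\theta(a)e^{-\hat Z_a}$,
\begin{equation}\label{Dformula}
D=E\left[\int_0^\tau\theta(a)\Delta(\hat Z_a,Z_a-\hat Z_a)\,da+\theta(\tau)\Delta_F(\hat Z_\tau,Z_\tau-\hat Z_\tau)\right].
\end{equation}

\begin{lemma}\label{expansion}
Let $D_0(\tau,z)=E\int_0^\tau\theta(a)\Delta(\hat Z_a,d(\tau,a))\,da$. As $\tau\to0$,
\begin{equation}\label{first}
\partial_z^nD=\tfrac12\omega(\tau)\big[\phi^{(n)}(z)+O(\tau)\big]
\end{equation}
for each $n\ge0$, locally uniformly in $z$. For each $z$,
\begin{equation}\label{second}
D=D_0-\eta(\tau)\frac{\phi(z)^2}{\phi_F(z)}+o(M(\tau)^2).
\end{equation}
Moreover, $\eta\ge M^2/16$ along a sequence $\tau\to0$.
\end{lemma}

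\noindent{\bf Proof:} Write $M=M(\tau)$ and $d=d(\tau,a)$. By Lemma \ref{short},
\[
Z_a-\hat Z_a=d-\zeta_a,\qquad \zeta_a=\int_0^am(\tau-s)\lambda(\tau-s,Z_s)\,ds .
\]
Both $d$ and $\zeta_a$ are bounded by a constant, because $r$ and $Q^S$ are bounded. Keep $z$ in a compact set, and let $\Xi$ stand for integrable variables of the form $C\exp(C\max_{[0,T]}|B|)$. Lemma \ref{short} gives $|\partial_z^n\zeta_a|\le\Xi M$ and, almost surely and uniformly in $a$,
\begin{equation}\label{zeta}
\zeta_a=\lambda_0(z)[M-M(\tau-a)]+o(M).
\end{equation}

We use the formula
\[
\Delta(\hat Z_a,d-\zeta_a)-\Delta(\hat Z_a,d)=-\zeta_a\int_0^1\phi(\hat Z_a+d-s\zeta_a)\big(e^{d-s\zeta_a}-1\big)\,ds .
\]
This expression and each of its $z$-derivatives are bounded by $\Xi M(d+M)$. Since $d(\tau,\tau)=0$, the same formula bounds the bequest term in (\ref{Dformula}) and its derivatives by $\Xi M^2$. Integrating in $a$, we get
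\[
\partial_z^n(D-D_0)=O(M^2)=O(\tau\omega).
\]
For $0\le s\le d=O(\tau)$ we have $\theta(a)E\phi^{(n)}(\hat Z_a+s)=\phi^{(n)}(z)+O(\tau)$. Therefore $\partial_z^nD_0=\frac12\omega[\phi^{(n)}+O(\tau)]$, and (\ref{first}) follows.

Now insert (\ref{zeta}) in the same formula, and use dominated convergence and the symmetry of $d$. The consumption part of $D-D_0$ equals
\[
-\phi\lambda_0\left[M^2-\int_0^\tau d(\tau,a)M(a)\,da\right]+o(M^2).
\]
The bequest part equals $\frac12\phi_F\lambda_0^2M^2+o(M^2)$. Since $\phi\lambda_0=\phi_F\lambda_0^2=\phi^2/\phi_F$, their sum gives (\ref{second}).

Finally, by symmetry,
\[
\eta(\tau)=\int_0^\tau d(\tau,a)\left[\frac a\tau M(\tau)-M(a)\right]da .
\]
The bracket is concave in $a$ and vanishes at both ends. Since $M$ is positive and $o(\tau^2)$, there are arbitrarily small $\tau$ with $M(\tau/2)\le M(\tau)/4$. For these $\tau$ the bracket is at least $M/8$ on $[\tau/4,3\tau/4]$. That interval carries at least half of the integral of $d$, so $\eta\ge M^2/16$. \hfill$\Box$

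\bigskip

At the final time every agent consumes $\bar c(W)=(u')^{-1}(F'(W))$. Let
\[
\Psi(W)=\cT_u(\bar c(W))-\bar c(W).
\]

\begin{theorem}\label{gap}
Assume (U) and (D). As $\tau=T-t\to0$, uniformly for $W$ in compact subsets of the domain of $F$,
\begin{align*}
c^S(t,W)-c^N(t,W)&=\tfrac12\omega(\tau)\big[\cT_u(\bar c(W))\Psi'(W)+O(\tau)\big],\\
\pi^S(t,W)-\pi^N(t,W)&=-\tfrac12\omega(\tau)\big[\cT_F(W)^2\Psi''(W)+O(\tau)\big]\Sigma^{-1}\bar\mu .
\end{align*}
\end{theorem}

\noindent{\bf Proof:} Put $f=\phi'/\phi_F$. By (\ref{Dz}) and (\ref{first}),
\begin{equation}\label{Xgap}
X^N-X^S=\tfrac12\omega\,[I_F'f+O(\tau)],
\end{equation}
and this relation may be differentiated in $z$. Let $X^S(\tau,z^S)=X^N(\tau,z^N)=W$. Both wealth functions equal $I_F+O(\tau)$ locally, together with their $z$-derivatives. So $z^S$ and $z^N$ are within $O(\tau)$ of $z_0=-\ln F'(W)$, and (\ref{Xgap}) gives $z^S-z^N=\frac12\omega[f(z_0)+O(\tau)]$. By (\ref{rules}), with all functions evaluated at $z_0$,
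\begin{align*}
c^S-c^N&=\tfrac12\omega\,[I'f+O(\tau)],\\
R^S-R^N&=\tfrac12\omega\,[I_F''f-(I_F'f)'+O(\tau)]=-\tfrac12\omega\,[I_F'f'+O(\tau)].
\end{align*}
Differentiating $\Psi(I_F)=I'-I$ gives $\Psi'(I_F)=f$ and $\Psi''(I_F)I_F'=f'$. Since $I'=\cT_u(I)$ and $I_F'=\cT_F(I_F)$, the formulas follow. \hfill$\Box$

\begin{remark}
{\rm If $r$ is differentiable at $0$, then $\omega(\tau)=r'(0)^2\tau^5/30+o(\tau^5)$. If $F=u$, then $\Psi'=\cT_u'-1$ and $\Psi''=\cT_u''$. In that case, close to the final time, the sophisticated agent consumes more than the naive one at wealth levels where $\cT_u'>1$, that is, where absolute prudence exceeds twice absolute risk aversion. She holds less of the risky fund where $\cT_u''>0$. The reverse inequalities give the reverse conclusions.}
\end{remark}

\subsection{Coincidence of naive and sophisticated rules}

For the portfolio rule we use one more assumption, which is satisfied by the nonzero bequest functions in all three examples of Mar\'{\i}n-Solano and Navas (2010):
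\begin{itemize}
\item[(B)] $F(W)=\alpha_0\,u(\alpha_1W+\alpha_2)$, with $\alpha_0,\alpha_1>0$.
\end{itemize}
We also need the following case of the theorem of Deny (1960).

\medskip

\noindent{\sl Let $\varpi$ be a positive, locally finite, absolutely continuous measure on $\R$. Let $f>0$ be continuous, with $f(z)=\int f(z+s)\,\varpi(ds)$ for all $z$. Then $f$ is a combination with nonnegative coefficients of the functions $e^{kz}$ for which $\int e^{ks}\varpi(ds)=1$.}

\medskip

\noindent By strict convexity there are at most two such real numbers $k$.

\begin{theorem}\label{NS}
Assume (U) and (D).
\begin{itemize}
\item[(i)] The naive and sophisticated consumption rules agree near $T$ if and only if $(u,F)$ is a logarithmic pair. They then agree on $[0,T]$.
\item[(ii)] Under (B), the naive and sophisticated portfolio rules agree near $T$ if and only if $(u,F)$ is a HARA pair.
\item[(iii)] Under (B), if $(u,F)$ is not a HARA pair, then no naive agent with the same $u$ and $F$ has the sophisticated consumption rule near $T$, whatever her continuous discount rate.
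\end{itemize}
\end{theorem}

\noindent{\bf Proof:} (i) By (\ref{Dz}), the consumption rules agree if and only if $D$ does not depend on $z$. For a logarithmic pair, $Z-\hat Z$ does not depend on $z$, and $\Delta$, $\Delta_F$ do not depend on their first argument. So (\ref{Dformula}) gives $D_z=0$ for all $\tau$.

Conversely, let $D_z=0$ for small $\tau$. By (\ref{first}), $\phi$ is constant. Then $D_0$ does not depend on $z$. Taking (\ref{second}) along the sequence in Lemma \ref{expansion} shows that $\phi_F$ is constant too.

(ii) and (iii) Sufficiency in (ii) is part of Theorem \ref{main}. For the remaining claims, suppose that for small $\tau$
\begin{equation}\label{NSeq}
X^S(\tau,z)=\tilde X^N(\tau,z-\delta(\tau)),
\end{equation}
where $\tilde X^N$ is the naive wealth function for a continuous rate $\tilde r$, and either $\tilde r=r$ or $\delta\equiv0$. We must show that $(u,F)$ is a HARA pair.

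If $\tilde r=r$, then $X^N-X^S=\delta\,[I_F'+o(1)]$. By (\ref{Xgap}), $2\delta/\omega\to\phi'(z)/\phi_F(z)$ for every $z$. If $\delta\equiv0$, put $\epsilon(a)=\int_0^a(\tilde r-r)\,ds$. The formula for the naive wealth function gives
\[
X^N-X^S=\epsilon(\tau)[I_F'+o(1)]+O\left(\int_0^\tau|\epsilon(a)|\,da\right).
\]
The left side is $O(\omega)$ and $\omega$ is non-decreasing, so Gronwall's inequality gives $\epsilon=O(\omega)$. The integral is then $o(\omega)$, and $2\epsilon/\omega\to\phi'(z)/\phi_F(z)$ for every $z$. In both cases $\phi'/\phi_F$ is constant.

Under (B), $\phi_F(z)=\alpha_0\phi(z+\ell)$ with $\ell=\ln(\alpha_0\alpha_1)$. Hence $\phi'(z)=\alpha\phi(z+\ell)$ for a constant $\alpha$. If $\alpha=0$ the pair is logarithmic. If $\alpha>0$, then $\phi$ is increasing. Its limit at $-\infty$ is zero, since otherwise $\phi'$ would have a positive limit there. Thus
\[
\phi(z)=\alpha\int_{-\infty}^\ell\phi(z+s)\,ds .
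\]
If $\alpha<0$, we get in the same way $\phi(z)=|\alpha|\int_\ell^\infty\phi(z+s)\,ds$. By Deny's theorem, $(u,F)$ is a HARA pair or a two-mode pair.

In the second case $\tilde X^N$ is the sum of the naive wealth functions of two HARA pairs, and each of these is generated by a rate that depends on $\tau$ only. Then (\ref{NSeq}) contradicts Proposition \ref{nosum}. \hfill$\Box$

\bigskip

Table 1 collects the conclusions of Theorems \ref{main} and \ref{NS}.

\begin{table}[ht]
\begin{center}
\begin{tabular}{l|cccc}
\hline
{\bf Pair $(u,F)$} & $c^S=c^N$ & $\pi^S=\pi^N$ & $\pi^S=\pi^P$ & Obs.\ equivalence\\ \hline
Logarithmic & yes & yes & yes & yes\\
Other HARA & no & yes & yes & yes\\
Not HARA & no & no, under (B) & no & no\\ \hline
\end{tabular}
\end{center}
\caption{Coincidence of the rules with a finite horizon, under (U) and (D).}
\end{table}

\subsection{The infinite horizon case}

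The finite horizon is essential in Theorem \ref{main}. Let $T=\infty$, with no bequest. Let $u$ satisfy (U), and let $r\ge0$ be continuous, non-increasing and non-constant. Fix a constant $\rho$ and put $Z_a=z+(\nu-\rho)a+\kappa B_a$. With $\bar\phi(z)=\phi(z)+|U(z)|+e^{-z}|I(z)|$, assume that
\begin{equation}\label{integrable}
\int_0^\infty\big[\theta(a)+(1+a)e^{-\rho a}\big]E\bar\phi(Z_a)\,da<\infty
\end{equation}
for one $z$. By (U), this then holds locally uniformly in $z$.

Merton's stationary rules for the rate $\rho$ are (\ref{rules}) with $X(z)=E\int_0^\infty\xi_aI(Z_a)\,da$. Their value under $\theta$ is $V(X(z))=v(z)=\int_0^\infty\theta(a)E\,U(Z_a)\,da$. We say that they are {\sl sophisticated rules} if they attain the maximum on the right side of (\ref{HJB}) for this $V$. As in Step 1 of the proof of Theorem \ref{existence}, this means $v'=e^{-z}X'$, that is,
\begin{equation}\label{stationary}
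\int_0^\infty\big[\theta(a)-e^{-\rho a}\big]E\phi(Z_a)\,da=0\qquad\hbox{for all }z .
\end{equation}

\begin{theorem}\label{infinite}
Under the assumptions of this subsection, Merton's stationary rules for the rate $\rho$ are sophisticated rules if and only if there is a constant $\lambda>0$ with
\begin{equation}\label{eigen}
\tfrac12\kappa^2\phi''+(\nu-\rho)\phi'=(\rho-\lambda)\phi,\qquad
\lambda\int_0^\infty\theta(a)e^{(\rho-\lambda)a}\,da=1 .
\end{equation}
Consumption is then affine in wealth, with slope $\lambda$.
\end{theorem}

\noindent{\bf Proof:} Let $P_af(z)=e^{-\rho a}Ef(Z_a)$. The first equation in (\ref{eigen}) is equivalent to $P_a\phi=e^{-\lambda a}\phi$ for all $a$. When it holds, $X'=I'/\lambda$, and (\ref{stationary}) reduces to the second equation. So it is enough to derive $P_a\phi=e^{-\lambda a}\phi$ from (\ref{stationary}).

The function $\vartheta(a)=e^{\rho a}\theta(a)$ is log-convex, hence convex. It is not affine, since $r$ is not constant. Thus $d\vartheta'$ is a nonzero positive measure without atoms, and
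\[
\vartheta(a)-1=(\rho-r_0)a+\int_0^\infty(a-s)_+\,d\vartheta'(s).
\]
Put $f=\int_0^\infty aP_a\phi\,da$. This function is positive and continuous, and
\begin{equation}\label{Psf}
P_sf=\int_0^\infty(a-s)_+P_a\phi\,da .
\end{equation}
Equation (\ref{stationary}) therefore becomes
\[
\int_0^\infty P_sf\,d\vartheta'(s)=(r_0-\rho)f .
\]
In particular $r_0>\rho$. The left side is the convolution of $f$ with a mixture of Gaussian measures. The mixture is locally finite because $f$ is positive and continuous and the integral is finite. So Deny's theorem applies.

Write $P_se^{kz}=e^{-\lambda(k)s}e^{kz}$. The exponents $k$ present in $f$ satisfy
\[
\int_0^\infty e^{-\lambda(k)s}\,d\vartheta'(s)=r_0-\rho .
\]
The integral is strictly decreasing in $\lambda(k)$, so these exponents share one value $\lambda$, and $P_sf=e^{-\lambda s}f$. Differentiating (\ref{Psf}) twice in $s$ gives $P_s\phi=\lambda^2e^{-\lambda s}f=e^{-\lambda s}\phi$. Finally, $\lambda>0$ by (\ref{integrable}). \hfill$\Box$

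\bigskip

Non-HARA solutions of (\ref{eigen}) exist whenever $r(\infty)>0$. Choose $0<p<r(\infty)$, and put
\[
\lambda=\left(\int_0^\infty\theta(a)e^{pa}\,da\right)^{-1},\qquad \rho=p+\lambda .
\]
The equation $\frac12\kappa^2k^2+(\nu-\rho)k=p$ has roots $k_1<0<k_2$. Take $\phi=e^{k_1z}+e^{k_2z}$, and let $I$ be the primitive of $e^z\phi$ with no constant term. Then $E\bar\phi(Z_a)=O((1+a)e^{pa})$, so (\ref{integrable}) holds, and so does (\ref{eigen}). Utility functions with two modes, which Proposition \ref{nosum} excludes for a finite horizon, thus give explicit stationary solutions.

\section{Concluding remarks}

Under (U) and (D), the invariance of the portfolio rule found by Mar\'{\i}n-Solano and Navas (2010) characterizes HARA pairs, and the equality of naive and sophisticated consumption characterizes logarithmic pairs. If both functions have domain $(0,\infty)$, their logarithmic and power examples are thus the only ones. A coincidence for one discount rate, in one market, on an arbitrarily short final interval, is enough to force the functional form. For every pair that is not HARA, the bequest of a naive or sophisticated investor depends on the path of prices, and a bequest with the same distribution could be bought more cheaply.

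Some cases remain open. Without (B), equality of the naive and sophisticated portfolio rules still forces $\phi'/\phi_F$ to be constant, but we have not shown that it forces a HARA pair. The finite horizon results do not cover $F\equiv0$, or rates that are constant on an initial interval of delays. The signs in Theorem \ref{gap} are established only near the final time, and we do not know under which conditions they persist on all of $[0,T]$.

\end{document}
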